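# Mesh-Independent Convergence Rates for the Partitioned BFGS Update

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper asks how fast the partitioned BFGS method with unit steps converges, uniformly in the number of elements, on discretized convex functionals of the gradient. On an interval, with a fixed number $d\ge2$ of unknown functions, the worst relative error after $k$ steps over all meshes is $\exp(-\Theta(k\sqrt{\ln k}))$. Here the element Hessians are Lipschitz continuous, they and their initial approximations lie between fixed positive bounds, and the starting point is close to the solution. On the $N\times N$ square mesh there is no uniform superlinear rate, even for quadratics. For suitable mesh-dependent coefficients and starting points, convergence is only linear during a number of steps proportional to $N$, although the initial element matrices are arbitrarily accurate.

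*Subject Classifications:* AMS(MOS): 65K05, 90C53, 65N22.

## 1. Introduction

Griewank and Toint [6] proposed to minimize a sum of convex element functions by keeping a small BFGS matrix for each element. Since all these matrices are corrected at every iteration, one may hope that the time needed to learn the Hessian depends on the size of the elements and not on their number. The minimal surface experiments of [6] encourage this hope: one variant needs 11 iterations for 25 variables and 19 for 841. The same paper observes, however, that an element often sees nearly parallel steps in succession, and from such steps it learns little. We therefore ask whether the superlinear convergence of the method is uniform with respect to the mesh.

For a fixed problem, local superlinear convergence was proved in [7], and global results were given in [16, 5]. The explicit rates later found for the ordinary BFGS method have the form $(C/k)^{k/2}$, where $C$ grows with the dimension or with the Frobenius norm of the initial error [14, 8]. Newton's method obeys a mesh-independence principle [1], whereas the superlinear theory of ordinary secant methods in Hilbert space requires a compact initial error [4]. An error in the leading coefficient of a differential operator is not compact. The closest work in spirit is that of Kelley and Sachs [9] on updates that act pointwise in function spaces. We know of no earlier uniform superlinear rate, or obstruction to one, for the partitioned BFGS update of a leading coefficient.

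The answer depends on the dimension of the domain. Section 2 describes the method, and Sect. 3 studies a single element. Section 4 proves a uniform local rate on an interval, which Sect. 5 shows to be sharp up to the constant in the exponent. Section 6 shows that no uniform superlinear rate exists for quadratics with the element structure of the minimal surface problem in [6]. Section 7 lists some remaining questions.

## 2. The Partitioned Method and General Assumptions

We consider

$$f(x)=\sum_{i=1}^m h_i\,\varphi_i(U_ix), \tag{1}$$

where $h_i>0$, the linear map $U_i$ takes values in $R^d$, $\varphi_i$ is strongly convex, and $x$ has prescribed boundary values. The $i$-th element Hessian is approximated by $h_iU_i^TB_iU_i$ with $B_i$ positive definite, so it has the correct nullspace, as recommended in [6].

We identify an admissible displacement $s$ with the family of vectors $s_i=U_is$. These families form a linear space $V$. The error of the $k$-th iterate is $e_i^k=U_i(x^k-x^*)$, where $x^*$ is the minimizer.

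The step $s^k=x^{k+1}-x^k$ minimizes

$$\sum_i h_i\left(\nabla\varphi_i(U_ix^k)^Ts_i+\tfrac12 s_i^TB_i^ks_i\right)$$

over $V$. Dropping the indices, and writing $y$ for the change in $\nabla\varphi_i$, each matrix is then updated by

$$B^+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}. \tag{2}$$

An element whose step is zero keeps its matrix. We call $\sigma=Bs-y$ the *defect* of the element.

Let $G=\nabla^2\varphi_i(U_ix^*)$. The update is invariant under the passage to the *normalized coordinates* $G^{1/2}s$, $G^{-1/2}y$ and $G^{-1/2}BG^{-1/2}$. In the rest of this section the $\varphi_i$ are quadratic and we use these coordinates. Then $y=s$, and $F=B^{-1}-I$ satisfies the familiar relation

$$F^+=\Pi F\Pi,\qquad \Pi=I-uu^T,\qquad u=s/|s|. \tag{3}$$

The case $d=2$ is explicit, as in Powell's study [13]. Suppose that $B=I+\lambda vv^T$ with $|v|=1$ and $\lambda\ge0$, and let $\theta$ be the angle between $s$ and the line $v^\perp$. Then

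$$B^+=I+\lambda^+v^+(v^+)^T,\qquad v^+\perp s,\qquad \frac{\lambda^+}{1+\lambda^+}=\frac{\lambda}{1+\lambda}\cos^2\theta . \tag{4}$$

In particular, two successive orthogonal steps make the matrix exact. If $v^\perp$ has slope $\tau'$ and $s=p(1,\tau)$, then

$$\sigma=\lambda p\,\frac{\tau-\tau'}{1+\tau'^2}\,(-\tau',1). \tag{5}$$

Let $\|e\|^2=\sum h_i|e_i|^2$ be the squared energy norm, and let $\mathcal P$ be the corresponding orthogonal projection onto $V$. The step is characterized by $\mathcal P(B^ks^k+e^k)=0$, that is, by

$$e^k+s^k=-\mathcal P\sigma^k. \tag{6}$$

Two simple bounds will serve for comparison. Suppose that $-\varepsilon I\le F_i^0\le0$ for all $i$, where $\varepsilon<1$. By (3) this property persists, so the spectrum of $\mathcal PB^k$ on $V$ lies in $[1,1/(1-\varepsilon)]$. Hence

$$(1-\varepsilon)\|e^k\|\le\|s^k\|\le\|e^k\|,\qquad \|e^{k+1}\|\le\varepsilon\|e^k\|. \tag{7}$$

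This would be equally true without any updating.

Next, (3) lowers the squared Frobenius norm of $F$ by at least $|Fu|^2$, and $\sigma=-BFs$. If $J$ of the matrices $F_i^0$ are nonzero, it follows that $\sum_k\|e^{k+1}\|^2/\|e^k\|^2\le dJ\varepsilon^2/(1-\varepsilon)^2$. The inequality of the means gives

$$\|e^k\|\le\Big(\frac{\varepsilon}{1-\varepsilon}\Big)^k\Big(\frac{dJ}{k}\Big)^{k/2}\|e^0\|. \tag{8}$$

This is the usual kind of superlinear estimate. It treats the elements as though they learned one after another, and our question is whether that can really happen.

## 3. Updating a Single Element

The first part of the following result is the argument of Byrd and Nocedal [2]. The second part shows that an element whose steps are generated by its own defects can have only a few large defects. The letter $C$ denotes constants that depend only on $d$ and $\kappa$, and terms with $s_k=0$ are omitted from all sums.

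**Proposition 1.** Let $\kappa^{-1}I\le B_0\le\kappa I$, and let $s_0,\dots,s_K$ be arbitrary vectors of $R^d$. For $k<K$, apply (2) with $y_k=G_ks_k$, where $G_k$ is symmetric and $\|G_k-I\|\le2^{-k-1}$. Then:

(i) $\|B_k\|+\|B_k^{-1}\|\le C$ for $k\le K$, and $\sum_{k<K}|\sigma_k|^2/|s_k|^2\le C$.

(ii) There is a $\vartheta>0$, depending only on $d$ and $\kappa$, such that for every $R\ge2$ at most $C\ln R$ indices $k<K$ satisfy both

$$|\sigma_k|>|s_k|/R\quad\text{and}\quad |B_{k+1}s_{k+1}-\sigma_k|\le\vartheta|\sigma_k|. \tag{9}$$

*Proof.* Put $\psi(B)=\operatorname{tr}B-\ln\det B$. Scaling $s$ to unit length and writing $b=s^TBs$, we have

$$\psi(B^+)=\psi(B)-\frac{|Bs-bs|^2}{b}-(b-1-\ln b)+\Big(\frac{|y|^2}{y^Ts}-1-\ln y^Ts\Big).$$

The last bracket is at most $2^{1-k}$. Thus $\psi(B_k)$ is bounded, and so are $B_k$ and $B_k^{-1}$. The two subtracted terms then add up to at least $|Bs-s|^2/C$, and summation proves (i).

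For (ii), let $0<\vartheta\le1/2$ and $\tau=\vartheta/R$. For symmetric $F$ define

$$W(F)=\tau^2(\tau^2I+F^2)^{-1},\qquad |z|_F^2=z^TW(F)z,\qquad \Phi(F)=-\ln\det W(F)\ge0 .$$

Every square matrix $A$ satisfies

$$\tau^2z^T(\tau^2I+AA^T)^{-1}z=\min_x\big(|z-Ax|^2+\tau^2|x|^2\big). \tag{10}$$

Consequently

$$|z|_{F'}\le\big(1+\|F'-F\|/\tau\big)|z|_F,\qquad |\Phi(F')-\Phi(F)|\le2d\,\|F'-F\|/\tau. \tag{11}$$

Let $u$ and $\Pi$ be as in (3), and put $w=1-|u|_F^2$. The matrix $\tau^2I+F\Pi F$ arises from $\tau^2I+F^2$ by subtracting $Fuu^TF$. It is therefore at least $(1-w)(\tau^2I+F^2)$, and its determinant is $(1-w)\det(\tau^2I+F^2)$. Moreover $(\Pi F\Pi)^2\le\Pi F^2\Pi$, and the latter has the same eigenvalues as $F\Pi F$. Hence

$$\Phi(\Pi F\Pi)\le\Phi(F)-w. \tag{12}$$

Using (10) with $A=F\Pi$ and with $A=\Pi F\Pi$, we also find

$$|z|^2_{\Pi F\Pi}\le(u^Tz)^2+\frac{|z|_F^2}{1-w},\qquad |u^Tz|\le|z|_F+\sqrt w\,|z|. \tag{13}$$

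The second inequality is the Schwarz inequality applied to $u^TWz+u^T(I-W)z$.

Now let $F_k=B_k^{-1}-I$, and define $u_k$, $\Pi_k$ and $w_k$ from $s_k$. By (i) and the inverse form of (2), $F_{k+1}=\Pi_kF_k\Pi_k+O(2^{-k})$. With $k_0=\lceil\log_2(1/\tau)\rceil$, relations (11) and (12) give

$$\sum_{k_0\le k<K}w_k\le C\ln(1/\tau). \tag{14}$$

Suppose that $k\ge k_0$ satisfies (9) and that $w_k\le\vartheta^2$. Since $\sigma_k=-F_kB_ks_k+O(\tau|s_k|)$, formula (10) yields $|\sigma_k|_{F_k}\le C\tau|s_k|\le C\vartheta|\sigma_k|$. From (13), (11) and (9) we obtain

$$|B_{k+1}s_{k+1}|_{F_{k+1}}\le C\vartheta\,|B_{k+1}s_{k+1}|,\qquad s_{k+1}\ne0.$$

The matrix $B_{k+1}$ commutes with $W(F_{k+1})$ and has bounded condition number. Thus $|u_{k+1}|_{F_{k+1}}\le C\vartheta$, with $C$ independent of $\vartheta$.

Fix $\vartheta$ so small that this implies $w_{k+1}\ge1/2$. Every $k\ge k_0$ that satisfies (9) then has $w_k+w_{k+1}\ge\vartheta^2$, and (14) proves (ii). Q.E.D.

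## 4. A Uniform Rate on an Interval

Divide $[0,1]$ into intervals of arbitrary lengths $h_1,\dots,h_m$. Let the nodal values $x_0,\dots,x_m$ lie in $R^d$, with $x_0$ and $x_m$ fixed, and put $U_ix=(x_i-x_{i-1})/h_i$. Then $V=\{s:\sum h_is_i=0\}$. We write $\|e\|_\infty=\max_i|e_i|$ and assume, for all $i$, $z$ and $z'$, that

$$I\le\nabla^2\varphi_i(z)\le\kappa I,\qquad I\le B_i^0\le\kappa I,\qquad \|\nabla^2\varphi_i(z)-\nabla^2\varphi_i(z')\|\le M|z-z'|. \tag{15}$$

**Theorem 1.** There are positive constants $\delta$, $c$ and $C$, depending only on $d$ and $\kappa$, such that (15) and $M\|e^0\|_\infty\le\delta$ imply

$$\|e^k\|_\infty\le C\exp\big(-ck\sqrt{\ln k}\,\big)\|e^0\|_\infty\qquad(k\ge1). \tag{16}$$

In particular, (16) holds for every starting point if the elements are quadratic.

*Proof.* We shall use the following observation. Suppose that $A_ia_i=b_i+\nu$ for all $i$, where $a\in V$ and the $A_i$ are positive definite and bounded together with their inverses. Then $\nu=-(\sum h_iA_i^{-1})^{-1}\sum h_iA_i^{-1}b_i$, so

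$$|\nu|\le C\sum h_i|b_i|. \tag{17}$$

Assume inductively that every element, in normalized coordinates, satisfies the hypothesis of Proposition 1 for $k<K$. Here $G_k$ is the average of its Hessian over the $k$-th step. Normalization changes lengths only by bounded factors.

The optimality conditions say that neither $B_i^ks_i^k+\nabla\varphi_i(U_ix^k)$ nor $\nabla\varphi_i(U_ix^*)$ depends on $i$. Hence $B_i^ks_i^k+\bar G_ie_i^k$ does not depend on $i$, where $\bar G_i$ is an average of $\nabla^2\varphi_i$. By (17),

$$C^{-1}\|e^k\|_\infty\le\|s^k\|_\infty\le C\|e^k\|_\infty\qquad(k\le K). \tag{18}$$

Subtracting the conditions for two successive steps gives

$$B_i^{k+1}s_i^{k+1}=\sigma_i^k+\nu^k,\qquad |\nu^k|\le C\mu_{k+1},\qquad \mu_{k+1}=\sum_jh_j|\sigma_j^k|. \tag{19}$$

Fix $R\ge2$, and apply Proposition 1(ii) with a large constant multiple of $R$. For each $i$, all but $C\ln R$ indices $k$ violate one of the conditions (9). In either case (19) yields

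$$|s_i^{k+1}|\le\frac{|s_i^k|}{2R}+C\mu_{k+1}.$$

For the remaining indices, the same inequality holds with $C$ in place of $1/(2R)$. Put $\mu_0=\|s^0\|_\infty$ and $\mu_k^*=\max_{l\le k}R^l\mu_l$. Iteration of these inequalities gives

$$R^k\|s^k\|_\infty\le Z\mu_k^*,\qquad Z=\exp(C\ln^2R). \tag{20}$$

Let $\omega_k=\sum_jh_j|\sigma_j^k|/|s_j^k|$. Because $\sum h_j=1$, Proposition 1(i) implies $\sum\omega_k^2\le C$. By (20), $R^{k+1}\mu_{k+1}\le RZ\omega_k\mu_k^*$. Since $\max(1,t)\le\exp(t^2)$, it follows that $\mu_k^*\le\mu_0\exp(CR^2Z^2)$. Thus, for some constant $C_1$,

$$\|s^k\|_\infty\le R^{-k}\exp\big(\exp(C_1\ln^2R)\big)\|s^0\|_\infty\qquad(k\le K). \tag{21}$$

Taking $R=2$ and using (18), we get $M(\|e^K\|_\infty+\|s^K\|_\infty)\le C\delta2^{-K}$. For small $\delta$ this proves the hypothesis of Proposition 1 at $k=K$, and the induction is complete.

Finally, for large $k$, choose $R$ in (21) so that $C_1\ln^2R=\ln k$. The factor becomes $\exp(k-k\sqrt{\ln k/C_1})$, and (16) follows from (18). The finitely many other values of $k$ are covered by $R=2$. Q.E.D.

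## 5. Sharpness of the Rate on an Interval

The bound (16) is asymptotically weaker than $(C/k)^{\beta k}$ for every $\beta>0$. We now show that this loss is unavoidable. An element can wait for a prescribed time without learning, and then produce a pulse that sustains the error in all the others.

**Theorem 2.** Let $d\ge2$ and $\kappa>1$. For every sufficiently large $K$ there are a mesh of $2K+3$ intervals, matrices $I\le B_i^0\le\kappa I$ and a starting point such that, for $\varphi_i(z)=|z|^2/2$,

$$\|e^K\|_\infty\ge\exp\big(-CK\sqrt{\ln K}\,\big)\|e^0\|_\infty>0.$$

The constant $C$ is absolute.

*Proof.* We may take $d=2$, keeping any further components zero. Fix a small angle $\alpha$. For a large integer $T\equiv4\pmod 8$, put

$$\xi=\sin\alpha\cos\alpha,\qquad \Gamma=\xi^{1-T},\qquad \rho=\Gamma^{-2}.$$

We prescribe $\nu^k=\rho^{k+1}(1,0)$ in (19), and write the step of an element as $\rho^kS_k$. Then

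$$B_{k+1}S_{k+1}=\rho^{-1}(B_k-I)S_k+(1,0). \tag{22}$$

We call a solution of (22) and (4) a *history*. We first construct histories with one dominant term, and then choose the mesh to fit them.

*Waiting.* Start from $B_0=\operatorname{diag}(1,1+1/\Gamma)$ and $S_0=(1,\tau_0)$, where $\tau_0\ge0$. Write $S_k=p_k(1,\tau_k)$ and $\tau_{-1}=0$. As long as $\tau_k\le2/\Gamma$, induction with (4), (5) and (22) gives

$$p_{k+1}=1+O(\Gamma^{-2}),\qquad \tau_{k+1}=\Gamma\tau_k\big(1+O(\Gamma^{-1})\big),\qquad \Gamma\lambda_{k+1}=1+O(\Gamma^{-2}).$$

The constants do not depend on $k$, because the slopes grow geometrically and their squares sum to $O(\Gamma^{-2})$.

Given $t\ge1$, increase $\tau_0$ from zero until $\tau_{t-1}=2/\Gamma$. Then $\tau_t$ moves continuously from $0$ to about $2$, so some $\tau_0$ gives $\tau_t=\tan\alpha$. For $t=0$ we simply take $\tau_0=\tan\alpha$.

*Growth.* Count time from $t$ by $l=k-t$. Consider first the simplified recursion in which the forcing term and the matrix on the left of (22) are omitted, (4) reads $\lambda^+=\lambda\cos^2\theta$, and the $O$-terms and the slope $\tau_{t-1}$ of the waiting phase are set to zero.

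Each new vector is then a positive multiple of the component of the current one orthogonal to its predecessor. The successive turning angles are therefore $\alpha,\ \pi/2-\alpha,\ \alpha,\dots$, and the polar angle at $l=T$ is $\pi+\alpha$ modulo $2\pi$. At $l=2j$ we have $\lambda/\rho=\Gamma\xi^{2j}$. The ratios $r_l$ of the lengths at times $l+1$ and $l$ are

$$r_{2j}=\Gamma\xi^{2j}\sin\alpha,\qquad r_{2j+1}=\Gamma\xi^{2j}\cos^3\alpha .$$

Thus $r_{T-2}\ge1$, while $r_l\ge1/(2\alpha)$ for all other $l<T$. The length at $l=T$ is

$$A=\xi^{-T(T-1)/2}\cos^{T-1}\alpha\ \ge\ \exp(T^2).$$

For $1\le l\le T$ the lengths are at least $\Gamma\tan\alpha$, and always $\|B_k-I\|\le1/\Gamma$. Each omitted effect is thus a relative perturbation $O(1/\Gamma)$, with a constant depending on $\alpha$. By induction, the true polar angles differ from the simplified ones by $O(T/\Gamma)$. The values of $\lambda$ then have relative errors $O(T^2/\Gamma)$, and the lengths have relative errors $O(T^3/\Gamma)$. All these tend to zero as $T\to\infty$, uniformly in $t$.

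*Decay.* For $l\ge T$ we have $\lambda/\rho\le2\alpha$, so $|S_{k+1}|\le2\alpha|S_k|+1$.

We have obtained, for every peak time $n=t+T$, a history whose first components $p_k$ satisfy

$$p_n=-A(\cos\alpha+o(1)),\qquad |S_k|\le2A(2\alpha)^{|k-n|/2}+2\quad(k\ge0). \tag{23}$$

Histories with $0\le n<T$ are obtained by deleting initial terms. In all cases $I\le B_0\le(1+1/\Gamma)I$.

*Choice of the mesh.* Take the least admissible $T$ with $T^2\ge2\ln K$. For $0\le k,n\le K$, let $-AQ_{kn}$ be the first component at time $k$ of the history with peak time $n$. By (23), the maximum row sum norm of $Q-I$ is at most

$$O(\sqrt\alpha)+o(1)+2(K+1)/A.$$

This is below $1/4$ for small $\alpha$ and large $K$. Hence the solution of $AQw=(1,\dots,1)^T$ is positive.

Give the weight $w_n/2$ to the $n$-th history and the same weight to its reflection in the first axis. Give the weight $1$ to the history $B_k=I$, $S_k=(1,0)$. Scale the weights to sum to one and use them as the $h_i$. Then $s^k\in V$ for all $k\le K$.

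Choose $e_i^0=\nu-B_i^0s_i^0$, with $\nu$ such that $e^0\in V$. By (22), $B_i^ks_i^k+e_i^k$ remains independent of $i$. The prescribed steps are therefore those of the method. Finally, (23) and (18) show that $\|e^K\|_\infty/\|e^0\|_\infty$ is at least a constant times $\rho^K$, and $\ln(1/\rho)=O(T)=O(\sqrt{\ln K})$. Q.E.D.

## 6. Linear Convergence on the Square Mesh

We turn to the element structure of the minimal surface problem in [6]. The unknowns $x(a,b)$, $0\le a,b\le N$, vanish on the boundary. The cell with lower left corner $(a,b)$ has the two internal variables

$$p=x(a+1,b+1)-x(a,b),\qquad q=x(a+1,b)-x(a,b+1).$$

We take $h_i=1$, $\varphi_i(z)=z^TG_iz/2$ with $z=(p,q)$, and $B_i^0=I$. Up to a common scale factor, this is the initialization called PBFGS2 in [6].

**Theorem 3.** There are positive absolute constants $c$, $\varepsilon_0$ and $N_0$ with the following property. For every $0<\varepsilon\le\varepsilon_0$ and $N\ge N_0$ there are diagonal matrices $(1-\varepsilon)I\le G_i\le I$ and a starting point $x^0\ne x^*$ such that

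$$c\,\varepsilon\|e^k\|\le\|e^{k+1}\|\le\varepsilon\|e^k\|\qquad(0\le k<cN). \tag{24}$$

The steps solve discrete elliptic equations, so they reach distant cells at once. We must prevent those cells from learning. To this end we place the wrong cells in mirror pairs, whose distant effect has an almost constant direction, and let the pairs become exact one at a time.

Let $D$ be a large integer, to be fixed independently of $\varepsilon$ and $N$. Assume $N\ge D^2$, and put

$$\eta=D^{-2},\qquad K=\lfloor\eta N\rfloor,\qquad n_j=\lfloor N/2\rfloor+jD\quad(0\le j\le K).$$

By *cell $j$* we mean the cell with lower left corner $(n_j+1,n_j)$. Together with its mirror image in the diagonal $a=b$, it forms *pair $j$*. We set $G=\operatorname{diag}(1-\varepsilon,1)$ on pair $0$, $G=\operatorname{diag}(1,1-\varepsilon)$ on the other pairs, and $G=I$ elsewhere. Cells outside the pairs keep exact matrices and have no defects. From now on we use normalized coordinates.

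All our data will be symmetric about the diagonal, so a value $(p,q)$ on cell $j$ is accompanied by $(p,-q)$ on its mirror image. The Hessian of $f$ does not couple the nodes with odd $a+b$ to those with even $a+b$. On the pairs, $p$ involves only odd nodes and $q$ only even nodes.

Suppose, then, that a symmetric family $\sigma$ is supported on the pairs and equals $(P_j,Q_j)$ on cell $j$. The value of $\mathcal P\sigma$ on cell $j$ has the form $((XP)_j,(YQ)_j)$, for two matrices $X$ and $Y$.

**Proposition 2.** For small $\varepsilon$ and $\eta$, and for $i\ne j$, the following estimates hold with absolute constants:

$$X_{ij}=-\frac{\eta\,(1+O(\varepsilon+\eta))}{\pi(i-j)^2},\qquad |X_{jj}|\le1, \tag{25}$$

$$Y_{ij}=O\Big(\frac{\eta^2}{(i-j)^4}\Big),\qquad Y_{jj}=\frac2\pi+O(\varepsilon+\eta). \tag{26}$$

*Proof.* The bound on $X_{jj}$ holds because $\mathcal P$ is an orthogonal projection.

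Let first $\varepsilon=0$. Each parity class is part of a rotated copy of $Z^2$, on which the Hessian is the five-point Dirichlet Laplacian. We use three standard facts [3, 10, 11, 15].

1. The potential kernel of $Z^2$ satisfies $\mathfrak a(0,0)=0$, $\mathfrak a(1,0)=1$, $\mathfrak a(2,0)=4-8/\pi$ and
$$\mathfrak a(z)=\tfrac2\pi\ln|z|+\text{const}+\chi(z)+O(|z|^{-4}),$$
where $\chi$ is smooth away from $0$ and homogeneous of degree $-2$.
2. The inverse of the Dirichlet Laplacian has the entries $g(z,z')=(H(z,z')-\mathfrak a(z-z'))/4$. Here $H(\cdot,z')$ is the discrete harmonic extension of the boundary values of $\mathfrak a(\cdot-z')$, and $H$ is symmetric.
3. If a discrete harmonic function is bounded by $1$ on a disc of radius $r$, its differences of any fixed order $l$ at the centre are $O(r^{-l})$.

When both arguments stay at distance at least $N/4$ from the boundary, $H-\frac2\pi\ln N$ is bounded and harmonic in each of them. Its mixed differences of order $l$ near the pairs are therefore $O(N^{-l})$.

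Put $n=D|i-j|\le N/D$. In the odd lattice, the $p$-edges of the pairs point along the first axis and lie on two adjacent lines. Hence $X_{ij}$ is one quarter of the sum of the second differences of $\mathfrak a$ along that axis at $(n,0)$ and $(n,1)$, up to $O(N^{-2})$. This gives

$$X_{ij}=-\frac1{\pi n^2}+O(n^{-4}+N^{-2}),$$

which proves (25).

In the even lattice, the $q$-value of cell $j$ minus that of its mirror image is a central second difference across the diagonal. Thus $2Y_{ij}$ results from applying such a difference to each argument of $g$. For $i\ne j$ this is $O(n^{-4})$. For $i=j$, the listed values of $\mathfrak a$ give $Y_{jj}=2/\pi+O(N^{-4})$.

For $\varepsilon>0$, the Woodbury formula replaces each of the two matrices, say $Z$, by

$$(I-\Delta)^{1/2}Z(I-\Delta Z)^{-1}(I-\Delta)^{1/2}.$$

For $X$ we have $\Delta=\operatorname{diag}(\varepsilon,0,\dots,0)$. The entries in row and column $0$ change by factors $1+O(\varepsilon)$, and the others by $O(\varepsilon\eta^2/(ij)^2)$. Since $|i-j|\le ij$ for $i,j\ge1$, (25) is preserved.

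For $Y$ we have $\Delta=\operatorname{diag}(0,\varepsilon,\dots,\varepsilon)$. The norm $\max(1+|i-j|)^4|Z_{ij}|$ is submultiplicative up to an absolute constant, and in this norm $Z=\frac2\pi I+O(\eta^2)$. A Neumann expansion about $\frac2\pi I$ proves (26). Q.E.D.

*Proof of Theorem 3.* We look for a run in which the step on cell $j$ is

$$a_k\,p_j^k\,(1,\tau_j^k)\qquad(0\le k\le j\le K), \tag{27}$$

where $a_0=1$ and $a_{k+1}=\rho_ka_k$, and in which pair $j$ becomes exact after step $j$. Throughout, $r=j-k$, $\omega=\varepsilon+\sqrt\eta$, and the constants in the $O$-terms are absolute.

*The unknowns.* These are the numbers $p_j^k$ for $1\le k<j$, $\delta_j^k$ for $0\le k\le j-2$, and $t_j$ for $j\ge1$. They range over the box

$$\tfrac12\le(r+1)^2p_j^k\le2,\qquad |\delta_j^k|\le\eta/r^2,\qquad \tfrac12\sqrt\eta\le t_j\le3\sqrt\eta. \tag{28}$$

We complete them by $p_j^0=(j+1)^{-2}$, $p_k^k=1$ and $\tau_0^0=0$. For $j\ge1$ the slopes are

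$$\tau_j^{-1}=0,\qquad \tau_j^k=\tau_j^{k-1}+\delta_j^k\quad(0\le k\le j-2),\qquad \tau_j^{j-1}=t_j,\qquad \tau_j^j=-1/t_j .$$

Then $|\tau_j^k|\le\eta$ for $k\le j-2$. We also put $\delta_j^{j-1}=t_j-\tau_j^{j-2}=O(\sqrt\eta)$.

The slopes determine the element matrices through (4). Since $\sum_k(\delta_j^k)^2=O(\eta)$, we have $\lambda_j^k=\varepsilon(1+O(\omega))$ for $k\le j$. Step $j$ is parallel to the vector $v$ of cell $j$, including when $j=0$. The matrix of that cell is therefore exact at all later times.

Write the defects as $a_k(P_j^k,Q_j^k)$. They vanish for $j<k$, and $(P_k^k,Q_k^k)=\lambda_k^k(1,\tau_k^k)$. For $j>k$, formula (5) gives

$$Q_j^k=\frac{\lambda_j^kp_j^k\delta_j^k}{1+(\tau_j^{k-1})^2}=O\Big(\frac{\varepsilon\eta^{1/2}}{r^4}\Big),\qquad P_j^k=-\tau_j^{k-1}Q_j^k=O\Big(\frac{\varepsilon\eta^{3/2}}{r^4}\Big). \tag{29}$$

Note also that $Q_k^k=O(\varepsilon\eta^{-1/2})$. Proposition 2 now yields

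$$(XP^k)_k=O(\varepsilon),\qquad (XP^k)_j=-\frac{\varepsilon\eta}{\pi r^2}(1+O(\omega))\quad(r\ge1), \tag{30}$$

$$(YQ^k)_j=Y_{jj}Q_j^k+O\big(\varepsilon\eta^{3/2}(1+r)^{-4}\big)\quad(r\ge0). \tag{31}$$

*The equations.* By (6) we need $s^{k+1}=\mathcal P(\sigma^k-\sigma^{k+1})$. On cell $j$, for $0\le k<j\le K$, this reads

$$(XP^k)_j=\rho_k\big[p_j^{k+1}+(XP^{k+1})_j\big], \tag{32}$$

$$(YQ^k)_j=\rho_k\big[p_j^{k+1}\tau_j^{k+1}+(YQ^{k+1})_j\big]. \tag{33}$$

We define $\rho_k$ as a function of the unknowns by (32) with $j=k+1$. By (30),

$$\rho_k=-\frac{\varepsilon\eta}{\pi}(1+O(\omega)). \tag{34}$$

We solve the remaining equations by constructing a continuous map of the box (28) into itself. Its values are marked with a tilde, and $\varepsilon$ and $\eta$ are taken sufficiently small.

First, for $r\ge2$, put

$$\tilde p_j^{k+1}=(XP^k)_j/\rho_k-(XP^{k+1})_j.$$

By (30) and (34) this equals $r^{-2}(1+O(\omega))$, so it lies in the range allowed for $p_j^{k+1}$.

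Second, divide (33) by

$$\frac{Y_{jj}\lambda_j^kp_j^k}{1+(\tau_j^{k-1})^2}=\frac2\pi\,\varepsilon p_j^k\,(1+O(\omega)).$$

For $r\ge2$, substitute $\tau_j^{k+1}=\tau_j^k+\delta_j^{k+1}$, where $\delta_j^{k+1}=O(\eta^{1/2}r^{-2})$. By (29), (31) and (34), the equation takes the form

$$\delta_j^k=-\gamma_j^k\tau_j^k+E_j^k,\qquad \eta/10\le\gamma_j^k\le5\eta,\qquad |E_j^k|\le C_2\eta^{3/2}r^{-2}. \tag{35}$$

Here $\gamma_j^k$ and $E_j^k$ are continuous functions of the unknowns, and $C_2$ is absolute. The positivity of $\gamma_j^k$ comes from the negative sign in (25). Starting from $\tilde\tau_j^{-1}=0$, define

$$\tilde\tau_j^k=\frac{\tilde\tau_j^{k-1}+E_j^k}{1+\gamma_j^k},\qquad \tilde\delta_j^k=\tilde\tau_j^k-\tilde\tau_j^{k-1}.$$

Induction on $k$ gives $|\tilde\tau_j^k|\le10C_2\eta^{1/2}r^{-2}$. Consequently

$$|\tilde\delta_j^k|=|E_j^k-\gamma_j^k\tilde\tau_j^k|\le51C_2\eta^{3/2}r^{-2}\le\eta r^{-2}.$$

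Third, for $r=1$ we have $\tau_j^{k+1}=-1/t_j$ and $Q_j^{k+1}=-\lambda_j^j/t_j$. The divided equation (33) becomes

$$t_j=\frac{\gamma_j}{t_j}+E_j,\qquad \gamma_j=\frac{\eta\,(1+O(\omega))}{2p_j^{j-1}},\qquad E_j=\tau_j^{j-2}+O(\eta^{3/2}). \tag{36}$$

Since $1/8\le p_j^{j-1}\le1/2$ and $E_jt_j=O(\eta^{3/2})$, the number $\tilde t_j=(\gamma_j+E_jt_j)^{1/2}$ lies between $\frac12\sqrt\eta$ and $3\sqrt\eta$.

We now fix $D$ and $\varepsilon_0$ so that all these estimates hold. By Brouwer's theorem the map has a fixed point, and this point solves (32) and (33).

*The run.* Choose a symmetric $s^0\in V$ with the values (27). It suffices to use the nodes $(n_j+2,n_j+1)$ and $(n_j+2,n_j)$ and their mirror images, setting all other nodal values to zero. Then $\|s^0\|=O(1)$. Let $\sigma^k$ be the symmetric families of defects found above, and define

$$e^{k+1}=-\mathcal P\sigma^k\quad(0\le k\le K),\qquad e^0=e^1-s^0,\qquad s^k=e^{k+1}-e^k.$$

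By (32) and (33), $s^k$ has the values (27) on all cells $j\ge k$. Every cell outside these pairs has an exact matrix, whatever its step. Hence $\sigma^k=(B^k-I)s^k$ everywhere, and (6) shows that we have a run of the partitioned BFGS method.

As $\eta$ is now an absolute constant, (29) and (34) give

$$\|e^k\|\le\|\sigma^{k-1}\|=O(\varepsilon|a_{k-1}|)=O(|a_k|)\qquad(1\le k\le K),$$

and also $\|e^0\|=O(a_0)$. On the other hand, (7) and (27) give

$$\|e^{k+1}\|\ge\|s^{k+1}\|\ge|a_{k+1}|=|\rho_k|\,|a_k|\qquad(k<K).$$

With (34) this proves the lower bound in (24). The upper bound is (7). Q.E.D.

We note three consequences. First, for each fixed $k$, the worst relative error over all meshes and all $(1-\varepsilon)I\le G_i\le I$ lies between $(c\varepsilon)^k$ and $\varepsilon^k$. Updating thus improves the uniform contraction factor by at most a constant over not updating.

Second, the example has $J=2K+2$ wrong elements and a linear phase of $K$ steps. The dependence on $J$ of the onset of superlinear convergence in (8) is therefore of the right order.

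Third, a standard line search does not alter the example. Since $I\le B^k\le(1-\varepsilon)^{-1}I$, the unit step satisfies the strong Wolfe conditions whenever the decrease parameter is at most $1/2$ and the curvature parameter is at least $\varepsilon$. Any such search that tries the unit step first produces the same run.

## 7. Concluding Remarks and Perspectives

Updating all elements simultaneously does not ensure that they learn simultaneously. On an interval the elements interact only through an average, and a superlinear rate survives mesh refinement, with the sharp exponent $k\sqrt{\ln k}$. On the square, nearby cells interact with a strength that does not diminish with the mesh size. The error can then be passed from one wrong pair to the next.

These are worst case results. The starting points in Theorems 2 and 3 are carefully tuned, and the data depend on the mesh, so there is no conflict with the good performance reported in [6]. The following questions remain open.

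1. Is there a uniform superlinear rate in two dimensions for the discretizations of one fixed smooth problem, or for random starting points?
2. Can the linear phase on the square last for a number of steps proportional to $N^2$? The bound (8) allows this, while our construction gives order $N$.
3. Do the rates found here persist under exact line searches?

## References

1. Allgower, E.L., Böhmer, K., Potra, F.A., Rheinboldt, W.C.: A mesh-independence principle for operator equations and their discretizations. SIAM J. Numer. Anal. **23**, 160–169 (1986)
2. Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. **26**, 727–739 (1989)
3. Fukai, Y., Uchiyama, K.: Potential kernel for two-dimensional random walk. Ann. Probab. **24**, 1979–1992 (1996)
4. Griewank, A.: The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces. SIAM J. Numer. Anal. **24**, 684–705 (1987)
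5. Griewank, A.: The global convergence of partitioned BFGS on problems with convex decompositions and Lipschitzian gradients. Math. Programming **50**, 141–175 (1991)
6. Griewank, A., Toint, Ph.L.: Partitioned variable metric updates for large structured optimization problems. Numer. Math. **39**, 119–137 (1982)
7. Griewank, A., Toint, Ph.L.: Local convergence analysis for partitioned quasi-Newton updates. Numer. Math. **39**, 429–448 (1982)
8. Jin, Q., Mokhtari, A.: Non-asymptotic superlinear convergence of standard quasi-Newton methods. Math. Programming **200**, 425–473 (2023)
9. Kelley, C.T., Sachs, E.W.: Pointwise Broyden methods. SIAM J. Optim. **3**, 423–441 (1993)
10. Kozma, G., Schreiber, E.: An asymptotic expansion for the discrete harmonic potential. Electron. J. Probab. **9**, 1–17 (2004)
11. Lawler, G.F., Limic, V.: Random walk: a modern introduction. Cambridge University Press: Cambridge 2010
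12. Nocedal, J., Wright, S.J.: Numerical optimization, 2nd ed. Springer: New York 2006 (for the inverse BFGS formula and the Wolfe conditions)
13. Powell, M.J.D.: How bad are the BFGS and DFP methods when the objective function is quadratic? Math. Programming **34**, 34–47 (1986)
14. Rodomanov, A., Nesterov, Yu.: Rates of superlinear convergence for classical quasi-Newton methods. Math. Programming **194**, 159–190 (2022)
15. Spitzer, F.: Principles of random walk, 2nd ed. Springer: New York 1976
16. Toint, Ph.L.: Global convergence of the partitioned BFGS algorithm for convex partially separable optimization. Math. Programming **36**, 290–306 (1986)
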